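# Sharp Thresholds for Consistent Image Restoration with the Minimax Concave Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**
The minimax concave penalty (MCP) is applied to image gradients because, unlike total variation, it does not shrink large jumps. We ask whether the global minimizers of the resulting least squares model converge to the true image. We take $N\times N$ periodic images with $N\to\infty$, Gaussian noise of fixed variance per pixel, a blur that smooths by exactly $s$ derivatives, and no constraint on the restored values. If the saturation level $\alpha\beta$ of the MCP is fixed, the fidelity weight can be tuned to give $L^1$ convergence for all gray-scale images of bounded variation if and only if $s<1$. For $s>1$, and also for Gaussian and out-of-focus blur, no weight gives an error asymptotically smaller than that of the best constant image. If $s>1$ and $\alpha\beta\to\infty$, all such images can be recovered, in the sense that the clipped minimizers converge with bounded normalized penalty, if and only if $\alpha\beta/(N^{s-1}\log N)^{1/(s+1)}\to\infty$. In the same sense, the critical exponent of the bridge penalty $t^q$ for $s>1$ is $q=\frac12-\frac1{2s}$.

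**Keywords** Nonconvex model · Image restoration · Minimax concave penalty · Consistency · Parameter choice

## 1 Introduction

We study the recovery of an $N\times N$ image $u^\dagger_N$ from the observation

$$f=Au_N^\dagger+\eta,$$

where $A$ is a blurring operator and $\eta$ is Gaussian noise. Total variation (TV) regularization reduces the contrast of edges. To remove this bias, You, Jiao, Lu and Zeng [20] proposed the model

$$\underset{u}{\text{minimize}}\ \ \frac\mu2\|Au-f\|_F^2+\sum_x p_{\alpha,\beta}(|\nabla u(x)|),\qquad p_{\alpha,\beta}(t)=\int_0^t\Big(\alpha-\frac\tau\beta\Big)_+d\tau, \tag{1}$$

where $p_{\alpha,\beta}$ is the MCP of Zhang [21]. This penalty is constant beyond the level $\alpha\beta$, so it is not coercive. They showed that a global minimizer exists nevertheless, and they chose $\beta$ by experiment as a compromise between the $L_0$ and TV models. Their motivation is the statistical accuracy of the MCP in sparse regression. It leads to two questions. Does the global minimizer of (1) approximate the true image? How large must $\beta$ be for this to happen?

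Earlier work does not answer these questions. The theory of global solutions of concave regularization [22] uses restricted eigenvalue conditions, which degenerate when neighboring pixels are blurred together. The edge recovery results in [14] concern a fixed grid. Consistency and risk bounds for jump penalties are known in denoising [4,7], and in one-dimensional deconvolution of bounded step functions [3]. Certain TV estimators are nearly minimax in linear inverse problems [6].

The closest results concern Mumford–Shah and Potts regularization. There the discrete problem has minimizers [9,17], while the continuous one may have none [8,17]. Convergence as the noise vanishes has been proved after adding pointwise bounds or a norm penalty [11,16]; see the discussion in [18]. Nonexistence for a fixed continuous functional does not decide our questions, because the parameters in (1) may be retuned at every resolution.

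In this paper we let $N\to\infty$, keeping the scene and the noise variance per pixel fixed, and we assume that $A$ smooths by $s$ derivatives uniformly in $N$.

First, we show that the model with fixed $\alpha\beta$ can be made $L^1$-consistent for all images of bounded variation exactly when $s<1$. For $s>1$ the failure is complete. Every global minimizer, for every $\mu$, is asymptotically no more accurate than a constant image. This holds even if $\mu$ is chosen with knowledge of the true image.

Second, for $s>1$ and $\alpha\beta\to\infty$ we find the exact growth that restores recovery, in the sense of Definition 1 below:

$$\alpha\beta\gg T_N^*:=\big(N^{s-1}\log N\big)^{1/(s+1)}. \tag{2}$$

The condition is necessary and sufficient, including the logarithm. Since $T_N^*\to\infty$, a successful MCP is asymptotically linear on the whole range of true gray-level differences. Its flat part, which is the reason for using it, is never reached by a true edge.

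Last, we show that coercivity alone is no cure. For the bridge penalty $t^q$ and $s>1$, the transition occurs at $q=\frac12-\frac1{2s}$. To our knowledge, these thresholds are new.

The mechanism is as follows. If the penalty has a large weight, it is cheaper to print the image as isolated spikes on a flat background than to pay for its edges, and the blur hides the difference. If the weight is small, spikes are used to fit the noise. Condition (2) says that some weight avoids both effects. The first effect is related to the counterexamples in [8,17] and to the formation of small droplets in charged liquid drop models [10]. Our proofs borrow Maurey's sampling argument [15], Tchakaloff's construction of cubature rules [19], rounding with random thresholds [12], the union bound of Gaussian model selection [2], and the relation between Haar coefficients and variation [5].

Section 2 describes the setting and states the theorems. Section 3 proves recovery above the thresholds, and Sect. 4 proves failure below them. Section 5 gives examples.

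## 2 Penalized Model at High Resolution

### 2.1 Model Settings

Let $N$ run through the powers of 2. We identify an $N\times N$ image with a function on the unit torus $\mathbb T^2$ that is constant on each pixel. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ are those of $L^p(\mathbb T^2)$, so $\|u\|_F=N\|u\|_2$. The vector $\nabla u(x)$ consists of the two periodic forward differences, not divided by the mesh size. An *edge* $e$ is a pair of horizontally or vertically adjacent pixels, and $\nabla_eu$ is the difference across it.

For $\xi\in\mathbb Z^2\cap(-N/2,N/2]^2$ put

$$\hat u(\xi)=N^{-2}\sum_xu(x)e^{-2\pi ix\cdot\xi},\qquad \|u\|_{H^\sigma}^2=\sum_\xi(1+|\xi|)^{2\sigma}|\hat u(\xi)|^2,$$

where $x$ runs over $N^{-1}\mathbb Z^2/\mathbb Z^2$. A family of linear maps $A=A_N$ on images has *order $s\ge0$* if

$$c_A\|u\|_{H^{-s}}\le\|Au\|_2\le C_A\|u\|_{H^{-s}} \tag{3}$$

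with positive constants independent of $N$. It has *order at least $s$* if the upper bound holds. We do not require $A$ to be a convolution.

The true image is a measurable function $u^\dagger:\mathbb T^2\to[0,1]$, and $u_N^\dagger$ consists of its pixel averages. The entries of $\eta$ are independent $\mathcal N(0,\theta)$ variables, with $\theta>0$ fixed. We consider

$$F_\lambda(u)=\|Au-f\|_2^2+\lambda\Phi(u),\qquad\Phi(u)=\frac1N\sum_x\phi(|\nabla u(x)|), \tag{4}$$

for two kinds of concave nondecreasing functions $\phi$:

– *capped penalties*: $\frac12\min(t,T)\le\phi(t)\le\min(t,T)$, where $\phi$ and its level $T=T_N$ may depend on $N$, and $\inf_NT_N>0$;

– *bridge penalties*: $\phi(t)=t^q$ with fixed $0<q\le1$.

Model (1) is (4) with $\phi=p_{\alpha,\beta}/\alpha$, $T=\alpha\beta$ and $\lambda=2\alpha/(\mu N)$. SCAD and capped-$L_1$, normalized to have slope one at zero, are also capped penalties. The case $q=1$ is TV.

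In all cases $\phi$ and $\Phi$ are subadditive, and $\phi(t)\ge c\min(t,1)$. One pixel enters three gradients. Hence an image $z$ with at most $n$ nonzero pixels satisfies

$$\Phi(z)\le\frac{3n}N\,\phi(3\|z\|_\infty). \tag{5}$$

We call $u^\dagger$ *admissible* if $\sup_N\Phi(u_N^\dagger)<\infty$. For capped penalties this includes every $u^\dagger$ of bounded variation. For bridge penalties it includes piecewise constant images with finitely many Lipschitz regions.

Let $\mathcal M(\lambda)$ be the set of global minimizers of $F_\lambda$, and let $\mathcal M=\bigcup_{\lambda>0}\mathcal M(\lambda)$. We write $[u]=\max(0,\min(u,1))$ for the image clipped to the gray range. The abbreviation "w.h.p." means on an event whose probability tends to one as $N\to\infty$.

**Definition 1** The model *recovers* $u^\dagger$ if there are $B<\infty$ and $\delta_N\to0$ such that w.h.p. some $u\in\mathcal M$ satisfies

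$$\|[u]-u^\dagger\|_1\le\delta_N,\qquad\Phi(u)\le B. \tag{6}$$

It *recovers $u^\dagger$ in $L^1$* if there are $\delta_N\to0$ such that w.h.p. some $u\in\mathcal M$ satisfies $\|u-u^\dagger\|_1\le\delta_N$.

The first condition in (6) says that the PSNR of the clipped restoration tends to infinity. The second says that its penalty has the same order as that of an admissible image. The definition allows any choice of $\lambda$, which strengthens the negative results. All positive results will hold for a deterministic $\lambda_N$, independent of $u^\dagger$, and for every $u\in\mathcal M(\lambda_N)$.

### 2.2 Thresholds for Recovery

**Theorem 1** *Let $A$ have order $s\ge0$, and let $\phi$ be capped at a fixed level $T$. The model recovers every admissible image in $L^1$ if and only if $s<1$.*

**Theorem 2** *Let $A$ have order $s>1$, and let $\phi$ be capped at levels $T_N\to\infty$. The model recovers every admissible image if and only if $T_N/T_N^*\to\infty$.*

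In both theorems, necessity is witnessed by an image with finitely many stripes.

**Theorem 3** *Let $A$ have order $s>1$, let $\phi(t)=t^q$, and put $q_*=\frac12-\frac1{2s}$. If $q>q_*$, the model recovers every admissible image. If $q<q_*$, it recovers no nonconstant admissible image, in either sense of Definition 1.*

The next theorem describes the minimizers below the thresholds.

**Theorem 4** *Let $s>1$, and assume one of the following:*

*(a) $A$ has order $s$, and $\phi$ is capped with $T_N=o(T_N^*)$;*

*(b) $A$ has order $s$, and $\phi(t)=t^q$ with $q<q_*$;*

*(c) $A$ has order at least $s$, and $\phi$ is capped with $T_N=o(T_N^*/\log N)$.*

*Fix a true image $u^\dagger$ and $B,\delta>0$. Then w.h.p. every $u\in\mathcal M$ with $\|u\|_1\le B$ has $\Phi(u)\le\delta$, and*

$$\|u-u^\dagger\|_p\ge\min_{a\in\mathbb R}\|a-u^\dagger\|_p-\delta\qquad\text{for all }u\in\mathcal M,\quad p=1,2. \tag{7}$$

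*Suppose moreover that $u^\dagger$ is admissible, and that either (b) holds or (a) holds with $T_N\to\infty$. Then w.h.p. every $u\in\mathcal M$ with $\Phi(u)\le B$ has $\min_a\|[u]-a\|_1\le\delta$.*

We fix some notation for the proofs. The constants $c,C>0$ may depend on $s,c_A,C_A,\theta,q$ and $\inf T_N$. A constant $C'$ may also depend on $B$ and $u^\dagger$. Put

$$\epsilon=\frac{\sqrt{\log N}}N,\qquad K_*=\epsilon^{-2/(s+1)}=\frac N{T_N^*},\qquad\lambda_*=\epsilon^2K_*=K_*^{-s}. \tag{8}$$

For bridge penalties we also put $r=\min(q,\frac12)$ and $H(K)=N^2\epsilon K^{(s-1)/2}$. Then $H(K_*)=N^2/K_*$, and

$$\kappa:=\frac N{K_*H(K_*)^r}=N^{\frac{s-1-2rs}{s+1}+o(1)}. \tag{9}$$

Thus $\kappa\le N^{-c}$ for large $N$ if $q>q_*$, and $\kappa\ge N^c$ if $q<q_*$.

Finally, let $G(w)=2\langle\eta,Aw\rangle-\|Aw\|_2^2$. This is the decrease of the fidelity term obtained by fitting the noise with $w$:

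$$F_\lambda(u_N^\dagger+w)=\|\eta\|_2^2-G(w)+\lambda\Phi(u_N^\dagger+w). \tag{10}$$

For a fixed image $v$, the variable $\langle\eta,v\rangle$ has variance $\theta N^{-2}\|v\|_2^2$.

## 3 Recovery Above the Thresholds

### 3.1 A Stability Estimate

For dyadic $\ell\in[1/N,1]$, let $\mathcal Q_\ell$ be the partition of $\mathbb T^2$ into dyadic squares of side $\ell$. For $Q\in\mathcal Q_\ell$ let $m_Q(w)=\min_a\int_Q|w-a|$. Then

$$m_Q(w)\le\frac{C\ell}N\sum_{e\subset Q}|\nabla_ew|,\qquad\big(N^2m_Q(w)\big)^r\le C\sum_{e\subset Q}|\nabla_ew|^r\quad(0<r\le\tfrac12). \tag{11}$$

The first bound is the Poincaré inequality. For the second, let $a$ be a median of $w$ on $Q$ and put $g=\operatorname{sgn}(w-a)|w-a|^{1/2}$. Then $g$ has median zero and $|\nabla_eg|\le2|\nabla_ew|^{1/2}$. The Sobolev–Poincaré inequality $\|g\|_{L^2(Q)}\le C|Dg|(Q)$ for functions of bounded variation [1] gives the case $r=\frac12$. Raising it to the power $2r\le1$ gives the other cases.

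Fix $0\le\psi\in C_c^\infty((0,1)^2)$ with $\psi\ge1$ on $[\frac14,\frac34]^2$. Let $\psi_Q$ be $\psi$ rescaled to $Q$ and sampled at the pixel centers, so that $\int\psi_Q\asymp\ell^2$. The difference quotients of $\psi_Q$ of order $k$ are $O(\ell^{-k})$, and their supports overlap boundedly as $Q$ varies. Hence

$$\Big\|\sum_Qa_Q\psi_Q\Big\|_{H^s}^2\le C\ell^{2-2s}\sum_Qa_Q^2$$

for integer $s$, and for all $s\ge0$ by Hölder's inequality in frequency. By duality,

$$\sum_{Q\in\mathcal Q_\ell}\langle w,\psi_Q\rangle^2\le C\ell^{2-2s}\|w\|_{H^{-s}}^2. \tag{12}$$

**Lemma 1** *Every image can be written as $w=w_1+w_2$, where $\sum_e|\nabla_ew_2|\le CN\Phi(w)$ and*

$$\#\{e:\nabla_ew_1\ne0\}\le\frac{CN}T\Phi(w)\quad\text{(capped)},\qquad\sum_e|\nabla_ew_1|^r\le CN\Phi(w)\quad\text{(bridge)}.$$

*Proof* Let $\tau=T$ in the capped case and $\tau=1$ in the bridge case. Put $w_1=\tau\lfloor w/\tau+U\rfloor$, with $U$ uniform on $[0,1)$. Then

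$$\mathbb P(\nabla_ew_1\ne0)=\min(1,|\nabla_ew|/\tau),\qquad\mathbb E|\nabla_ew_1|=|\nabla_ew|.$$

The values of $w_2=w-w_1$ lie in an interval of length $\tau$, so $\mathbb E|\nabla_ew_2|\le\min(2|\nabla_ew|,\tau)$. In the bridge case $\nabla_ew_1$ is an integer, and Jensen's inequality gives

$$\mathbb E|\nabla_ew_1|^r\le\mathbb E|\nabla_ew_1|^q\le|\nabla_ew|^q.$$

Sum over $e$, using $\sum_e\phi(|\nabla_ew|)\le2N\Phi(w)$. By Markov's inequality, some value of $U$ gives both required bounds. □

**Lemma 2** *Let $A$ have order $s$. For every image $w$ and every dyadic $\ell\in[1/N,1]$,*

$$\int\min(1,|w|)\le C\ell^{-s}\|Aw\|_2+C(\ell+\Theta)\Phi(w),$$

*where $\Theta=\ell^2N/T$ in the capped case and $\Theta=\ell^{2-2r}N^{1-2r}$ in the bridge case.*

*Proof* Put $a_Q=\langle w,\psi_Q\rangle/\int\psi_Q$. The weight in this average is at most $C\ell^{-2}$, so $\int_Q|w-a_Q|\le Cm_Q(w)$. With the splitting of Lemma 1,

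$$\int\min(1,|w|)\le\sum_Q\ell^2|a_Q|+C\sum_Qm_Q(w_2)+C\sum_Q\min(\ell^2,m_Q(w_1)).$$

The first sum is at most $C\ell^{-s}\|Aw\|_2$ by (12), (3) and the Cauchy–Schwarz inequality. The second is at most $C\ell\Phi(w)$ by (11). In the capped case the third has at most $CN\Phi(w)/T$ nonzero terms. In the bridge case we use $\min(\ell^2,m)\le\ell^{2-2r}m^r$ and (11). □

### 3.2 Control of the Noise

**Lemma 3** *Let $A$ have order at least $s$, and let $K=K_N\ge1$ be deterministic. Put $G_+(w)=G(w)+\frac12\|Aw\|_2^2$. Then w.h.p. the following bounds hold for all images $w$. For capped penalties,*

$$G_+(w)\le C\epsilon^2K+C\big(\epsilon^2N/T+\epsilon K^{-s/2}\log N\big)\Phi(w). \tag{13}$$

*For bridge penalties and $s>1$,*

$$G_+(w)\le C\epsilon^2K+C\log N\,\big(\epsilon^2NH(K)^{-r}+\epsilon K^{-s/2}\big)\Phi(w). \tag{14}$$

*For $s>1$,*

$$G_+(w)\le C\epsilon^2K+C\epsilon K^{(1-s)/2}\|w\|_1. \tag{15}$$

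*Proof* Let $V$ be the space of images with frequencies $|\xi|\le\sqrt K$. It contains the constants and has dimension at most $CK$. Let $\mathcal D$ consist of the $N^2$ pixel indicators and the $N^2-1$ nonconstant orthonormal Haar functions. For $h\in\mathcal D$ let $h'$ be the component of $h$ orthogonal to $V$. By (3),

$$\|Ah'\|_2\le CK^{-s/2}\|h\|_2,\qquad\text{and}\qquad\|Ah'\|_2\le CK^{(1-s)/2}\|h\|_1\quad\text{if }s>1. \tag{16}$$

Let $d_h>0$ be the smallest applicable right-hand side.

We first treat sparse images. Choose a total of $n\ge0$ edges and elements of $\mathcal D$; there are at most $(4N^2)^n$ choices. Let $X$ be spanned by $V$, the chosen elements, and the images whose differences vanish off the chosen edges. Deleting $n$ edges leaves at most $n+1$ connected components, so $\dim X\le CK+n$.

If $P$ is the orthogonal projection onto $AX$, then $\sup_XG_+=2\|P\eta\|_2^2$. This has the law of $2\theta N^{-2}\chi_d^2$ with $d\le\dim X$. Apply the bound $\mathbb P(\chi_d^2>2d+3t)\le e^{-t}$ from [13] with $t=5(n+1)\log N$, and sum over all choices and all $n$. We obtain that w.h.p.

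$$\sup_XG_+\le C\epsilon^2(K+n)\qquad\text{for every such }X. \tag{17}$$

Fix $\eta$ in this event. Suppose that $w=w_0+\sum_hc_hh$, where $w_0$ has at most $n$ nonzero differences and terms with $c_h=0$ are omitted. Let $\zeta_h$ be independent Bernoulli variables with means $p_h=\min(1,|c_h|d_h/\epsilon)$, and put

$$\tilde w=w+\sum_h(\zeta_h/p_h-1)c_hh'.$$

Modulo $V$, this equals $w_0+\sum_h\zeta_hc_hh/p_h$. So it lies in a space $X$ built from at most $n+\sum\zeta_h$ items. Also $\mathbb E\tilde w=w$, and

$$\mathbb EG_+(\tilde w)\ge G_+(w)-\frac12\sum_h\Big(\frac1{p_h}-1\Big)c_h^2d_h^2\ge G_+(w)-\frac{\epsilon^2}2\sum_hp_h.$$

Averaging (17) therefore gives

$$G_+(w)\le C\epsilon^2\Big(K+n+\sum_h\min(1,|c_h|d_h/\epsilon)\Big). \tag{18}$$

Expanding $w$ in pixel indicators proves (15).

A Haar function $h$ on a square $Q$ of side $\ell$ satisfies $\|h\|_1=\ell$ and $|\langle v,h\rangle|\le m_Q(v)/\ell$. There are three per square, and $\log_2N$ scales. With the splitting of Lemma 1, (11) gives

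$$\sum_{h\text{ Haar}}|\langle w_2,h\rangle|\le C\Phi(w)\log N.$$

In the capped case, take $w_0=w_1+\int w_2$ and use the first bound in (16). This proves (13).

In the bridge case, take $w_0=\int w$ and expand $w_1$ as well. The second bound in (16) gives $|\langle w_1,h\rangle|d_h/\epsilon\le CN^2m_Q(w_1)/H(K)$. Since $\min(1,t)\le t^r$, Lemma 1 and (11) yield

$$\sum_{h\text{ Haar}}\min\big(1,|\langle w_1,h\rangle|d_h/\epsilon\big)\le CNH(K)^{-r}\Phi(w)\log N.$$

The function $\min(1,t)$ is subadditive, so (14) follows from (18). □

### 3.3 Convergence of the Minimizers

**Proposition 1** *Let $A$ have order $s\ge0$. Suppose that $\phi$ is capped with $T_N/T_N^*\to\infty$, or that $s>1$ and $\phi(t)=t^q$ with $q>q_*$. There is a deterministic sequence $\lambda_N$ with the following property. For each admissible $u^\dagger$ there are $B$ and $\delta_N\to0$ such that w.h.p. all $u\in\mathcal M(\lambda_N)$ satisfy (6). If $s<1$ and $T$ is fixed, they also satisfy $\|u-u^\dagger\|_1\le\delta_N$.*

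*Proof* We first find deterministic $\lambda_0$ and $\ell$ such that w.h.p. $G_+(w)\le\lambda_0(1+\Phi(w))$ for all $w$, and

$$\ell\to0,\qquad\Theta\to0,\qquad\lambda_0\ell^{-2s}\to0. \tag{19}$$

In the capped case take $K=\max(N/T,\log N)$, so that $K=o(K_*)$ and $K=O(N)$. By (13) we may take $\lambda_0=C(\epsilon^2K+\epsilon K^{-s/2}\log N)$. Since $\epsilon K_*^{s/2}=\epsilon^{1/(s+1)}$,

$$\lambda_0K^s\le C(K/K_*)^{s+1}+C\epsilon^{1/(s+1)}\log N\to0.$$

Hence (19) holds if $\ell^{-2}/K\to\infty$ slowly enough.

In the bridge case take $K=\ell^{-2}\asymp K_*N^{-\gamma}$ with a small $\gamma>0$. By (14) and (9) we can choose $\lambda_0$ so that

$$\lambda_0K^s\le CN^{-\gamma(s+1)}+C\big(\kappa N^{C\gamma}+\epsilon^{1/(s+1)}\big)\log N,\qquad\Theta\le C\kappa N^\gamma.$$

Since $\kappa\le N^{-c}$, (19) holds for small $\gamma$.

Now let $\lambda=\lambda_N=2\lambda_0$, $u\in\mathcal M(\lambda)$ and $w=u-u_N^\dagger$. From $F_\lambda(u)\le F_\lambda(u_N^\dagger)$, (10) and subadditivity,

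$$\tfrac12\|Aw\|_2^2+\lambda\Phi(w)\le G_+(w)+2\lambda\Phi(u_N^\dagger). \tag{20}$$

It follows that $\Phi(w)\le C'$ and $\|Aw\|_2^2\le C'\lambda_0$. By Lemma 2 and (19), $\int\min(1,|w|)$ is bounded by a deterministic sequence tending to zero. This proves (6), because $|[u]-u_N^\dagger|\le\min(1,|w|)$ and $u_N^\dagger\to u^\dagger$ in $L^1$.

Finally, let $s<1$ and let $T$ be fixed. Then $K\asymp N$ and $\lambda_0=o(N^{-s})$, so

$$\|w\|_{H^{-s/2}}\le CN^{s/2}\|w\|_{H^{-s}}\le C'(N^s\lambda_0)^{1/2}\to0.$$

Averaging over $t\in[1,2]$, we find a set $E=\{w>t\}$ with at most $\sum_e\min(1,|\nabla_ew|)\le C'N$ boundary edges. Therefore $\|1_E(\cdot+h)-1_E\|_2^2\le C'|h|$ for all grid shifts $h$. By Plancherel's identity, the frequencies $|\xi|\asymp2^j$ contribute at most $C'2^{-j}$ to $\|1_E\|_2^2$. As $s<1$, this gives $\|1_E\|_{H^{s/2}}\le C'$. Hence

$$\int_{\{w>2\}}w\le\langle w,1_E\rangle\le C'\|w\|_{H^{-s/2}}\to0.$$

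The same argument applies to $-w$. Together with $\int\min(1,|w|)\to0$, this proves the $L^1$ bound. □

## 4 Collapse Below the Thresholds

### 4.1 Two Sparse Competitors

The first construction replaces any image by spikes, at a small cost in fidelity whatever the data are. Throughout this section $k=\lceil s\rceil$.

**Lemma 4** *Let $A$ have order at least $s\ge1$, let $\ell\in[1/N,1]$ be dyadic, and put $K=\ell^{-2}$. For any images $b$ and $g$ there is an image $z$ with at most $CK$ nonzero pixels such that $\|z\|_\infty\le\|b\|_\infty N^2/K$ and*

$$\|Az-g\|_2^2\le\|Ab-g\|_2^2+C\|b\|_2^2\begin{cases}K^{-s},&s>1,\\ K^{-1}\log N,&s=1.\end{cases}$$

*Proof* Fix $Q\in\mathcal Q_\ell$ and a sign. Consider the nonnegative images supported in $Q$ whose discrete moments of degree less than $k$ equal those of $b^\pm1_Q$. The total mass is prescribed, so they form a compact polytope. Each vertex has at most $k(k+1)/2$ nonzero pixels, since this is the number of equality constraints.

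Write $b^\pm1_Q$ as a convex combination of vertices. This defines a random vertex $z_Q^\pm$ with mean $b^\pm1_Q$. Choose all these vertices independently, and put $z=\sum_Q(z_Q^+-z_Q^-)$. Every realization has the stated support and height bounds.

The error $v=z_Q^\pm-b^\pm1_Q$ has vanishing moments of degree less than $k$. By Taylor's formula,

$$|\hat v(\xi)|\le C\|b\|_{L^1(Q)}\min(1,\ell|\xi|)^k.$$

For $s>1$, summation over $\xi$ gives

$$\|Av\|_2^2\le C\ell^{2s-2}\|b\|_{L^1(Q)}^2\le C\ell^{2s}\|b\|_{L^2(Q)}^2.$$

For $s=1$ there is an extra factor $\log N$. The errors are independent and centered, so $\mathbb E\|Az-g\|_2^2$ equals $\|Ab-g\|_2^2$ plus the sum of the terms $\mathbb E\|Av\|_2^2$. Some realization does at least as well as the mean. □

The second construction fits the noise. Its gain of $\epsilon^2=N^{-2}\log N$ per cluster of spikes matches (17). This is why (2) has no logarithmic gap.

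**Lemma 5** *Let $A$ have order $s\ge1$, and fix $0<\gamma<1$. Let $M\ge1$ be an integer and $\ell\ge1/N$ a dyadic number, both deterministic, with $\ell^{-2}\ge MN^\gamma$. If $s=1$, assume that $\ell=1/N$. Then w.h.p. there is an image $y$ with at most $CM$ nonzero pixels such that*

$$G(y)\ge c\gamma\epsilon^2M,\qquad\|y\|_\infty\le CN^2\epsilon\ell^{1-s}.$$

*Proof* In each $Q\in\mathcal Q_\ell$ choose a pixel where $\psi_Q\ge1$, in the same relative position for all $Q$. Let $\delta_Q$ be $N^2$ times its indicator. Form at least $c\ell^{-2}$ disjoint blocks $Q_{i,0},\dots,Q_{i,k}$ of squares that are consecutive in the first coordinate, and put

$$v_i=\ell^{1-s}\sum_{j=0}^k(-1)^j\binom kj\delta_{Q_{i,j}}.$$

We claim that for all real coefficients $a_i$,

$$c\sum_ia_i^2\le\Big\|A\sum_ia_iv_i\Big\|_2^2\le C\sum_ia_i^2. \tag{21}$$

The lower bound follows from (12) and (3). For the upper bound, the Fourier transform of $\sum a_iv_i$ has the form $\ell^{1-s}(1-e^{-2\pi i\ell\xi_1})^kP(\xi)$. Here $|P|^2$ has period $1/\ell$ in each variable, and its sum over a period square is $\ell^{-2}\sum a_i^2$. Since $k\ge s$,

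$$|1-e^{-2\pi i\ell\xi_1}|^{2k}(1+|\xi|)^{-2s}\le C\ell^{2s}(1+\ell|\xi|)^{-2s}.$$

The sum over period squares converges if $s>1$, and there is only one such square if $\ell=1/N$. This proves (21).

By (21), the Gaussian vector with entries $g_i=N\langle\eta,Av_i\rangle$ has covariance at least $c_0^2I$ for some $c_0>0$. So it has the law of $c_0g'+g''$, where $g'$ is standard Gaussian and independent of $g''$. Conditionally on $g''$, the events $|g_i|\ge c_0\sqrt{\gamma\log N}$ are independent. Each has probability at least $N^{-2\gamma/3}$ for large $N$.

There are at least $cMN^\gamma$ indices. Hence w.h.p. at least $M$ of them satisfy $|\langle\eta,Av_i\rangle|\ge c_0\sqrt\gamma\,\epsilon$. Sum over $M$ such indices and put

$$y=c_1\sqrt\gamma\,\epsilon\sum_i\operatorname{sgn}(g_i)v_i.$$

Then $G(y)\ge(2c_0c_1-Cc_1^2)\gamma\epsilon^2M$, and we take $c_1$ small. □

We use two consequences of Lemma 5 and (5). For a capped penalty and $1\le M\le N^{3/2}$, take $\ell=1/N$ and $\gamma=\frac12$. Then w.h.p. some $y$ satisfies

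$$G(y)\ge c\epsilon^2M,\qquad\Phi(y)\le CMT/N. \tag{22}$$

For a bridge penalty with $s>1$, let $1\le K\le N$ and $0<\gamma<\frac14$. Take $M=\lceil KN^\gamma\rceil$ and the largest permitted $\ell$. Then w.h.p. some $y$ satisfies

$$G(y)\ge c\gamma\epsilon^2KN^\gamma,\qquad\Phi(y)\le CN^{s\gamma}\,\frac{KH(K)^q}N. \tag{23}$$

For $s>1$ we always apply Lemma 4 with $K\asymp K_*$. If $\|b\|_\infty\le L$, it costs at most $C\|b\|_2^2\lambda_*$ in fidelity, and (5) gives

$$\Phi(z)\le C\rho_N(L),\qquad\rho_N(L):=\frac{K_*}N\,\phi\Big(\frac{LN^2}{K_*}\Big). \tag{24}$$

For capped penalties, $\rho_N(L)\le T_N/T_N^*$ for every $L$. For bridge penalties with $q<q_*$, we have $\rho_N(L)=L^q/\kappa$.

### 4.2 Minimizers with Bounded Penalty

A minimizer can have bounded penalty only if $\lambda$ is large enough to reject the competitors of Lemma 5.

**Proposition 2** *Let $A$ have order $s>1$, let $u^\dagger$ be admissible, and fix $B$. W.h.p. the following holds whenever $u\in\mathcal M(\lambda)$ and $\Phi(u)\le B$.*

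*(i) If $\phi$ is capped with $T_N=O(T_N^*)$, then $\lambda\ge c\lambda_*T_N^*/T_N$, with $c$ independent of $B$ and $u^\dagger$.*

*(ii) If $\phi(t)=t^q$ with $q<q_*$, then $\lambda\ge N^c\lambda_*$.*

*Proof* Put $w=u-u_N^\dagger$, so that $\Phi(w)\le C'$. Comparing $u$ with $u_N^\dagger+y$ in (10) gives

$$G(y)\le G(w)+\lambda(\Phi(y)+C'). \tag{25}$$

Note also that $\epsilon K^{-s/2}\log N=o(\epsilon^2K)$ whenever $K_*=O(K)$, by (8).

(i) Take $K=N/T$. Then (13) gives $G(w)\le C'\epsilon^2K$. Use (22) with $M=\lceil K\log N\rceil$. Inequality (25) becomes

$$c\epsilon^2K\log N\le C'\epsilon^2K+\lambda(C\log N+C').$$

For large $N$ the terms containing $C'$ are absorbed. Thus $\lambda\ge c\epsilon^2K=c\lambda_*T_N^*/T$.

(ii) Here $r=q$. Define $K$ by $KH(K)^q=N$. By (9), $(K/K_*)^{1+q(s-1)/2}=\kappa$, so $N^cK_*\le K\le N$. Now (14) gives $G(w)\le C'\epsilon^2K\log N$. By (23) and (25), $\lambda\ge\epsilon^2KN^{-s\gamma}$ for large $N$. Choose $\gamma$ small. □

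For a row or column $R$ of pixels, let $\operatorname{var}_Rv$ be the sum of $|\nabla_ev|$ over the edges along $R$.

**Lemma 6** *Let $A$ have order $s>1$, and let $\phi$ be a bridge penalty or a capped penalty with $T_N\to\infty$. Given $B,\delta>0$, there is $L\ge1$ such that the following holds for large $N$. If $u\in\mathcal M(\lambda)$ and $\Phi(u)\le B$, then after discarding at most $\delta N$ rows,*

$$\frac1N\sum_R\operatorname{var}_R[u]\le C\Big(\rho_N(L)+\|b\|_2^2\,\frac{\lambda_*}\lambda\Big),\qquad b=\max(-L,\min(u,L)).$$

*The same holds for columns. The constant $C$ is independent of $B$ and $\delta$.*

*Proof* Put $\sigma(R)=\sum_{x\in R}\phi(|\nabla u(x)|)$, and discard the rows with $\sigma(R)>B/\delta$. There are at most $\delta N$ of them. On a remaining row, subadditivity gives $\phi(\sum_{x\in R}|\nabla u(x)|)\le B/\delta$. By the assumption on $\phi$, it follows for large $N$ that $\sum_{x\in R}|\nabla u(x)|\le L_0$, with $L_0$ independent of $N$. Set $L=2L_0+1$.

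Suppose that $[u]$ is nonconstant on a remaining row $R$. Then $u$ takes a value above $0$ and a value below $1$ there. Hence $|u|\le L$ on $R$ and on its forward neighbors, so $\nabla(u-b)=0$ on $R$. At every pixel $|\nabla(u-b)|\le|\nabla u|$, because $u-b$ is a 1-Lipschitz function of $u$. Since $\sigma(R)\ge c\operatorname{var}_R[u]$, summing over the remaining rows gives

$$\frac cN\sum_R\operatorname{var}_R[u]\le\Phi(u)-\Phi(u-b).$$

Apply Lemma 4 to $b$ with $g=f-A(u-b)$. From $F_\lambda(u)\le F_\lambda(u-b+z)$ and (24),

$$\lambda\Phi(u)\le\lambda\Phi(u-b)+C\lambda\rho_N(L)+C\|b\|_2^2\lambda_*.$$

Combining the last two displays proves the lemma. □

### 4.3 Proofs of the Theorems

Two pixels can be joined by moving along the row of one and the column of the other. Averaging over both pixels gives, for every image $v$,

$$\min_a\int\min(1,|v-a|)\le\frac1N\sum_{R\text{ row or column}}\min(1,\operatorname{var}_Rv)\le C\Phi(v). \tag{26}$$

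*Proof (of Theorem 4)* Let $u\in\mathcal M(\lambda)$ with $\|u\|_1\le B$. By (15) with $K=K_*$, w.h.p. all such $u$ satisfy $G(u-u_N^\dagger)\le C'\lambda_*$. Given any image $y$, apply Lemma 4 with $b=u_N^\dagger$ and $g=f-Ay$. Comparing $u$ with $z+y$, and using (10) and (24), we obtain

$$\lambda\Phi(u)+G(y)\le C'\lambda_*+\lambda\big(\Phi(y)+C\rho_N(1)\big). \tag{27}$$

In all three cases $\rho_N(1)\to0$.

It suffices to find w.h.p. an image $y$ with $\Phi(y)=O(1)$ and $G(y)\ge\omega_N\lambda_*$, where $\omega_N\to\infty$. Indeed, (27) then forces $\lambda/\lambda_*\to\infty$, uniformly over the minimizers considered. Taking $y=0$ in (27) gives

$$\Phi(u)\le C'\lambda_*/\lambda+C\rho_N(1)\to0.$$

In case (a), use (22) with $M=\lceil N/T\rceil$. This gives $\Phi(y)=O(1)$ and $G(y)\ge c\lambda_*T_N^*/T$.

In case (b), use (23) with $K=K_*$ and small $\gamma$. This gives $G(y)\ge c\gamma\lambda_*N^\gamma$ and $\Phi(y)\le CN^{s\gamma}/\kappa\to0$.

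In case (c), put $M=\lfloor\delta N/(3T)\rfloor$. If $\operatorname{rank}A\le M$, then $Au=Av$ for some $v$ with at most $M$ nonzero pixels. Minimality and (5) then give $\Phi(u)\le\Phi(v)\le\delta$ directly. Otherwise, fix $M$ pixels whose columns in $A$ are linearly independent, and maximize $G$ over the images supported on them. The maximizer $y$ has $\Phi(y)\le\delta$, and $G(y)$ has the law of $\theta N^{-2}\chi_M^2$. Hence w.h.p.

$$G(y)/\lambda_*\ge\frac{cM}{K_*\log N}\to\infty.$$

This proves the first assertion.

If $\|u\|_1>2$, then $\|u-u^\dagger\|_p>1$ and (7) is immediate. If $\|u\|_1\le2$, the first assertion and (26) show that w.h.p. $[u]$ is arbitrarily close to a constant in $L^1$. Being bounded, it is also close in $L^2$. Since $|u-u^\dagger|\ge|[u]-u^\dagger|$, we obtain (7).

For the last assertion, Proposition 2 gives $\lambda_*/\lambda\to0$ uniformly. Apply Lemma 6 with $\delta/4$ in place of $\delta$. Its right-hand side tends to zero, since $\|b\|_2\le L$ and $\rho_N(L)\to0$. In the middle term of (26) for $v=[u]$, the discarded rows and columns contribute at most $\delta/2$. Thus $\min_a\|[u]-a\|_1\le\delta/2+o(1)$. □

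*Proof (of Theorem 3)* The case $q>q_*$ is Proposition 1, and the case $q<q_*$ follows from Theorem 4(b). □

For the borderline cases we use the image $u^\dagger=g_S$ made of $2S$ stripes of equal width, with values alternately $\frac14$ and $\frac34$. We orient it so that every row crosses all the stripes. It is admissible, and

$$\|[u]-g_S\|_1\le\tfrac1{16}\quad\Longrightarrow\quad\operatorname{var}_R[u]\ge S/2\ \text{ on at least half of the rows}. \tag{28}$$

To see this, note that on at least half of the rows the one-dimensional $L^1$ error is at most $\frac18$. On such a row, a shift by $1/(2S)$ changes $[u]$ by at least $\frac12-\frac28=\frac14$ in $L^1$. It also changes $[u]$ by at most $\operatorname{var}_R[u]/(2S)$.

*Proof (of Theorem 2)* Sufficiency is Proposition 1. For necessity, pass to a subsequence on which $T_N\le C_0T_N^*$. Suppose that $g_S$ is recovered, and let $u\in\mathcal M(\lambda)$ satisfy (6).

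Apply Lemma 6 with $\delta=\frac14$. The set where $u\notin[0,1]$ has measure at most $4\delta_N$, so $\|b\|_2^2\le1+4\delta_NL^2\le2$ for large $N$. We have $\rho_N(L)\le C_0$, and Proposition 2(i) gives $\lambda_*/\lambda\le CC_0$. The right-hand side in Lemma 6 is therefore at most $CC_0$, with $C$ independent of $S$ and $B$.

By (28), at least $N/4$ of the remaining rows have variation at least $S/2$. So the left-hand side is at least $S/8$. This is a contradiction for large $S$. □

*Proof (of Theorem 1)* If $s<1$, then $T_N^*\to0$ and Proposition 1 applies. If $s>1$, Theorem 4(a) applies.

Let $s=1$, and put $\lambda_1=\epsilon^2N=N^{-1}\log N$. Suppose that $u^\dagger=g_S$ and that some $u\in\mathcal M(\lambda)$ has $\|u-g_S\|_1\le\frac1{16}$. The constants below may depend on $T$, but not on $S$.

Let $\delta_x$ be $N^2$ times the indicator of the pixel $x$. By (3), $\|A\delta_x\|_2^2\le C\log N$. A Gaussian union bound gives $\max_x|\langle\eta,A\delta_x\rangle|\le C\lambda_1$ w.h.p. Hence

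$$G(u-u_N^\dagger)\le C\lambda_1\|u-u_N^\dagger\|_1\le C\lambda_1.$$

Repeat the comparison that led to (27), now using Lemma 4 with $K\asymp N$. For every image $y$ it gives

$$\lambda\Phi(u)+G(y)\le C\lambda_1+\lambda(\Phi(y)+C).$$

By (22) with $M=\lceil N\log N\rceil$, w.h.p. some $y$ has $G(y)\ge c\lambda_1\log N$ and $\Phi(y)\le C\log N$. So $\lambda\ge c\lambda_1$ for large $N$, and taking $y=0$ gives $\Phi(u)\le C$. On the other hand, (28) gives $\Phi(u)\ge cS$. Thus $g_S$ is not recovered in $L^1$ when $S$ is large. □

## 5 Examples

**Example 1** Let $A$ be the Fourier multiplier $(1+|\xi|^2)^{-1}$, which has order 2. By Theorem 2, model (1) with $\alpha\beta\to\infty$ recovers all images of bounded variation exactly when $\alpha\beta/(N\log N)^{1/3}\to\infty$. The critical bridge exponent is $\frac14$. More generally, Theorem 3 shows that $q=\frac12$ is the smallest exponent that gives recovery for every order $s>1$.

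**Example 2** Let the multiplier of $A$ be the Fourier transform of a point spread function of fixed physical width. For out-of-focus blur this function is the normalized indicator of a disc. Its transform is $O(|\xi|^{-3/2})$, so $A$ has order at least $\frac32$. By Theorem 4(c), the bound (7) holds whenever $\alpha\beta\le N^{1/5-\gamma}$ for some $\gamma>0$.

A Gaussian blur has order at least $s$ for every $s$, so (7) holds whenever $\alpha\beta\le N^{1-\gamma}$. Both cases include the fixed choice $\alpha=1$, $\beta=5$ of [20].

**Example 3** The failure disappears if the gray range is imposed during the minimization. Let $A$ have order $s>1$, let $T$ be fixed and let $u^\dagger$ be admissible. Minimize $F_{\lambda_*}$ subject to $0\le u\le1$.

Then $w=u-u_N^\dagger$ satisfies $|w|\le1$. By (15) with $K=K_*$ and (20), w.h.p. $\Phi(w)\le C'$ and $\|Aw\|_2^2\le C'\lambda_*$. Since $w$ is bounded, Lemma 1 holds with $w_1=0$, so Lemma 2 holds with $\Theta=0$. Hence

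$$\|w\|_1\le C'(\ell^{-s}\lambda_*^{1/2}+\ell),$$

which tends to zero if $\ell\to0$ slowly.

## 6 Conclusion

We have determined when the global minimizers of the unconstrained MCP model can be made consistent under a blur of order $s$. With a fixed saturation level, $L^1$ recovery of all admissible images is possible exactly for $s<1$. For $s>1$ and a growing level, recovery in the sense of (6) is possible exactly under condition (2).

The results have the following limits. For $s>1$, the positive results for the unconstrained model concern the clipped image. Below the thresholds, (7) covers every global minimizer, but we do not describe the clipped image when both its $L^1$ norm and its penalty diverge before clipping. The exponent $q=q_*$ and the motion blurs tested in [20] are not covered. Finally, an algorithm such as ADMM may stop far from a global minimizer and return a good image. In the settings of Theorem 4, any method that is $L^1$-consistent for a nonconstant image must avoid the global minimizers of the model.
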